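# Global Convergence of FastMDS: A Shared Random Batch Escapes the Local Minima of Weighted Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Multidimensional Scaling (WMDS) places $n$ points in $\mathbb R^p$ by minimizing a non-convex stress function $S$. Stress Majorization and StableMDS are guaranteed only to approach stationary points. For FastMDS, which moves all points relative to one random batch of $b$ points, convergence was left open. We prove that FastMDS has a global guarantee that the two deterministic solvers lack. Suppose that the weights have bounded ratio, that $b$ is a large enough constant, and that layouts which collapse onto a hyperplane receive an arbitrarily small perturbation. Then, from every initialization and for every well-spread layout $X$, the expected stress $t$ iterations after a short burn-in is at most $C\,S(X)+Ce^{-ct}$. The constants do not depend on $n$, and the errors in the dissimilarities are arbitrary. Exact data are thus fitted to accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ operations, in the true dimension. For small noise and larger $b$, the stress comes within a factor $1+\varepsilon$ of the global minimum. The worst-case time to escape from poor local minima is $e^{\Theta(b)}$.

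## 1 Introduction

Multidimensional Scaling represents objects by points whose distances imitate given dissimilarities. It is a standard tool in dimensionality reduction, graph drawing and sensor localization. In its weighted form, the input consists of symmetric dissimilarities $d_{ij}\ge0$, with $d_{ii}=0$, and symmetric weights $w_{ij}>0$. One seeks a layout $Y=[y_1,\dots,y_n]^\top\in\mathbb R^{n\times p}$ that solves

$$\min_Y\Big\{S(Y):=\frac1{n^2}\sum_{i\ne j}w_{ij}\big(\|y_i-y_j\|-d_{ij}\big)^2\Big\}.$$

In practice this is done by local search. Stress Majorization (De Leeuw, 1988; Gansner et al., 2004) moves all points together, and StableMDS (Fang et al., 2025) moves them one at a time. Both decrease $S$ monotonically and read all pairs in every iteration. Both can stop at a poor local minimum even when a perfect layout exists.

Stochastic solvers are cheaper, and experiments indicate that they depend less on the initialization (Zheng et al., 2019; Börsig et al., 2020; Hangan et al., 2026). FastMDS (Fang et al., 2025) is a particularly simple one. It draws $b$ points and applies the StableMDS update to every point using only these $b$ as references. Its authors observed good convergence and left the proof open. More generally, Bakshi et al. (2025) remark that they know of no guarantee for the local search procedures used in this field.

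This leaves two questions: **whether FastMDS converges**, and **whether a stochastic solver can provably reach the global minimum of the stress**. We answer both for data that admit a good, well-spread layout. The contributions are the following.

- With a small guard against collapse onto a hyperplane, FastMDS converges linearly from any initialization to within a constant factor of the stress of any well-spread layout. The rate does not depend on $n$ (Theorem 1).
- For small noise, the factor improves to $1+\varepsilon$, relative to the global minimum (Theorem 2).
- On exact data, the unmodified algorithm can fail only by staying nearly flat forever (Theorem 3).
- The worst-case escape time is $e^{\Theta(b)}$. On an instance that meets all our hypotheses, StableMDS and Stress Majorization never escape (Theorem 4).

## 2 Background & Related Work

### 2.1 Preliminaries

We write $\operatorname{avg}_i$ for the mean over $i\in\{1,\dots,n\}$. For a matrix $U$ with rows $u_i$, let $|U|^2:=\operatorname{avg}_i\|u_i\|^2$. Let $\operatorname{dir}(v):=v/\|v\|$ and $\operatorname{dir}(0):=0$. Then

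$$\|v\|\,\|\operatorname{dir}(v')-\operatorname{dir}(v)\|\le2\|v'-v\|.\tag{1}$$

The radial projection onto the sphere with center $a$ and radius $d$ is $P(y;a,d):=a+d\operatorname{dir}(y-a)$. A layout is *$\gamma$-flat* if its covariance matrix has an eigenvalue below $\gamma^2$.

We choose units so that $0\le d_{ij}\le2$ and $1\le w_{ij}\le\Lambda$. The dissimilarities need not form a metric. The next definition makes "well-spread" precise.

**Definition 1.** Let $K\ge1$ and $0<h\le1$. A layout $X$ is *$(K,h)$-regular* if it lies in the unit ball, has centroid $0$, and satisfies the following for every $r\in[h,1]$.

- (R1) At most $Krn$ points lie within distance $r$ of any hyperplane.
- (R2) At least $r^pn/K$ points lie within distance $r$ of each $x_i$.

For example, take an i.i.d. sample from a density bounded above and below on a finite union of convex bodies. After centering and scaling it is regular with high probability, with $K$ fixed and $h\to0$ as $n\to\infty$. The support need not be connected. Since (R1) gives $n\ge1/(Kh)$, taking $h$ small also makes $n$ large.

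### 2.2 StableMDS and FastMDS

An iteration of FastMDS uses an order $\prec$ of the points, either fixed or independently reshuffled, and a uniformly random set $B$ of $b\ge2$ indices. It performs the *sweep*

$$y_i'=\sum_{j\in B\setminus\{i\}}\pi_{ij}\,P(y_i;\tilde y_j,d_{ij}),\qquad \pi_{ij}:=\frac{w_{ij}}{\sum_{k\in B\setminus\{i\}}w_{ik}}\in\Big[\frac1{\Lambda b},\frac{2\Lambda}b\Big].\tag{2}$$

A tilde denotes the value seen when $i$ is updated: $\tilde y_j=y_j'$ if $j\prec i$, and $\tilde y_j=y_j$ otherwise. This is Algorithm 2 of Fang et al. (2025), with the numerical cutoff in its denominators sent to zero. StableMDS is the case $b=n$, whose weights we denote by $\bar\pi_{ij}$. In that case (2) is also the localized update of Gansner et al. (2004).

### 2.3 Global Guarantees

Exact Euclidean data can be embedded directly by lateration, which is stable under small noise (Arias-Castro and Vishwanath, 2023). For the Kamada-Kawai stress, Demaine et al. (2021) and Bakshi et al. (2025) give approximation algorithms based on enumeration and on linear programming hierarchies. These results do not concern local search.

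The closest results on local search treat the *squared* stress, a quartic polynomial. Following Criscitiello et al. (2026) and Criscitiello (2026), Yan and Zhao (2026) proved that one extra dimension removes all of its spurious local minima, for exact data and unit weights. Their theorem gives no iteration bound. We treat the stress itself, with weights and noise, in the true dimension, where spurious minima remain.

Wojtowytsch (2021) showed that stochastic gradient descent converges globally if its noise vanishes at the global minimizers and is sufficiently spread out elsewhere. We borrow the outline of that argument: the iterates repeatedly visit a neighborhood of the optimum and are eventually captured. Azizian et al. (2025) estimate such hitting times by large deviations. The noise of FastMDS, however, consists of only $b$ indices, while the state has $np$ coordinates. Our main task is to show that this noise suffices, uniformly in $n$.

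## 3 Methodology

A sweep never leaves the affine hull of the current layout. A theorem for all initializations therefore needs a way out of hyperplanes. Algorithm 1 adds one, in the spirit of perturbed gradient descent (Jin et al., 2017). We assume $0<\gamma\le1/(9Kp)$, and $\gamma$ may be arbitrarily small.

> **Algorithm 1** Guarded FastMDS
>
> **Input:** initial layout $Y^{(0)}$, dissimilarities, weights, batch size $b$, threshold $\gamma$.
>
> For $t=1,2,\dots$:
> 1. Draw $B$ and perform the sweep (2).
> 2. *(Guard.)* Toss a fair coin. If it shows heads and the layout is $\gamma$-flat, add to each point an independent uniform vector from $\{-2\gamma,2\gamma\}^p$.
> 3. Call the result $Y^{(t)}$.

### 3.1 Theoretical Foundation

The analysis rests on one principle: *a bounded number of suitable batches steers any non-flat layout close to the optimum, and the probability of drawing them does not depend on $n$.* A batch whose members are close together acts like a single pivot, which moves every other point radially to its correct distance. Such pivot moves appear as heuristics in Demartines and Hérault (1997) and Tejada et al. (2003). All proofs are in the Supplementary Materials.

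The first lemma controls the sequential updates.

**Lemma 1.** *(a) Suppose non-negative numbers satisfy $z_i\le f_i+\frac Ab\sum_{j\in B,\,j\prec i}z_j$ for all $i\in B$. Then $\sum_{j\in B}z_j\le e^A\sum_{j\in B}f_j$.*

*(b) Suppose vectors satisfy $z_i'=\sum_j\pi_{ij}\tilde z_j+f_i$ with $\|f_i\|\le F$ for all $i$. Put $c_0=(3\Lambda)^{-2}$ and $C_0=1+2\Lambda e^{2\Lambda}$. Then each $z_i'$ is within $C_0F$ of the convex hull of the $z_j$, and*
$$\operatorname{diam}Z'\le(1-c_0)\operatorname{diam}Z+2C_0F.$$

Part (b) applies to (2) with $F=2$, and the guard moves each point by at most $1$. Hence there is a deterministic time $t_0=O_\Lambda(\log(2+\operatorname{diam}Y^{(0)}))$ from which on

$$\operatorname{diam}Y^{(t)}\le\Delta:=(8C_0+4)/c_0.$$

The second lemma gives a quantity that radial projections decrease, even though spheres are not convex. It comes from the distance formula of the hyperbolic upper half-space.

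**Lemma 2.** *Let $E$ be an affine subspace, $a\in E$, $y\notin E$ and $z\ne a$. Put $y'=P(y;a,\|z-a\|)$. Then*
$$\frac{\|y'-z\|^2}{\operatorname{dist}(y',E)}=\frac{\|y-z\|^2-\|y'-y\|^2}{\operatorname{dist}(y,E)}.$$

Now fix a reference layout $X$, and define

$$\ell_{ij}:=\|x_i-x_j\|,\quad e_{ij}:=\operatorname{dir}(x_i-x_j),\quad \xi_{ij}:=d_{ij}-\ell_{ij},\quad \tau_i:=\operatorname{avg}_j\xi_{ij}^2,\quad\tau:=\operatorname{avg}_i\tau_i.$$

For each layout $Y$, fix a congruent copy $\bar Y$ that minimizes $|\bar Y-X|$. We call $U:=\bar Y-X$ the *error* of $Y$. Then

$$\tau\le S(X)\le\Lambda\tau,\qquad \sqrt{S(Y)}\le\sqrt{S(X)}+\sqrt{2\Lambda}\,|U|.\tag{3}$$

The following proposition is the global part of the argument.

**Proposition 1.** *For all $p,K,\Lambda,\gamma$ and $\varepsilon>0$ there is an integer $T$ with the following property. Let $X$ be $(K,1/T)$-regular, $\tau\le1/T$ and $2\le b\le n/T$. If $Y^{(0)}$ has diameter at most $\Delta$ and is not $\gamma$-flat, then FastMDS without the guard satisfies*
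$$\Pr\Big(\min_{t\le T}|U^{(t)}|\le\varepsilon\Big)\ge e^{-Tb}.$$

A small value of $|U|$ does not by itself give convergence, since a small fraction of the points may be trapped far from their correct positions. We therefore track two quantities. For parameters $\delta,s>0$, let

$$Q(U):=\frac1{n^2}\sum_{i\ne j}w_{ij}\langle e_{ij},u_i-u_j\rangle^2,\qquad \Phi(U):=\frac1n\sum_{i:\,\tau_i\le s}\varphi(u_i),\qquad \varphi(u):=\min\Big(1,\frac{\|u\|}\delta\Big)^{2b}.$$

The first measures the overall error, and the second is a soft count of misplaced points. Let $\eta$ be the fraction of indices with $\tau_i>s$. Let $G$ have rows $g_i:=\sum_{j\neq i}\bar\pi_{ij}\xi_{ij}e_{ij}$, and put

$$\mathcal N:=\eta+|G|^2+\sqrt\delta\,\tau.$$

**Proposition 2.** *There are $\delta_0,c_1,C_1>0$, depending only on $p,K,\Lambda$, such that for every $\delta\in(0,\delta_0]$ there are $s,\rho_0\in(0,\frac12)$ and $b_\delta$ with the following property. Let $X$ be $(K,\delta/8)$-regular, let $b_\delta\le b\le\rho_0n$, and put $\rho:=\rho_0^b/2$. Suppose $\operatorname{diam}Y\le\Delta$, $|U|^2\le s$ and $\tau\le s$. Then the error $U^+$ after one iteration, with or without the guard, satisfies*

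$$\mathbb E\,Q(U^+)\le(1-c_1)Q(U)+C_1\big(\Phi(U)+\mathcal N\big),\tag{4}$$
$$\mathbb E\,\Phi(U^+)\le(1-\rho)\Phi(U)+\rho^2\big(|U|^2+\tau\big).\tag{5}$$

Misplaced points are repaired only at the small rate $\rho$, but (5) shows that they are created at a still smaller rate.

### 3.2 Guarded FastMDS

The two propositions combine to give the main result.

**Theorem 1.** *There is $b_0=b_0(p,K,\Lambda)$ such that for every $b\ge b_0$ there are $h,c,C>0$, depending only on $p,K,\Lambda,b,\gamma$, with the following property. For all dissimilarities and weights, every $(K,h)$-regular layout $X$ and every $Y^{(0)}$, Algorithm 1 satisfies*
$$\mathbb E\,S\big(Y^{(t_0+t)}\big)\le C\,S(X)+Ce^{-ct}\qquad(t\ge0).$$
*If $S(X)=0$, then $Y^{(t)}$ converges almost surely, at a geometric rate, to a congruent copy of $X$.*

The errors $\xi_{ij}$ may be adversarial, and entire rows may be corrupted. In particular, FastMDS is a constant-factor approximation algorithm whenever some optimal layout is regular. With the parameters fixed and a bounded initial layout, the additive term falls below $\varepsilon$ after $O(n\log(1/\varepsilon))$ operations, although the input has about $n^2$ entries.

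When no row is badly corrupted, the constant factor can be removed. Let $S^*:=\min_YS(Y)$.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. There is $b_1=b_1(p,K,\Lambda,\varepsilon)$ such that for every $b\ge b_1$ there are $h,\sigma,C>0$, depending only on $p,K,\Lambda,\varepsilon,b,\gamma$, with the following property. Suppose that $S^*>0$ and that some $(K,h)$-regular layout has $\max_i\tau_i\le\sigma$. Then for every $Y^{(0)}$ and every $t\ge t_0+C\log(1/S^*)$, Algorithm 1 satisfies*
$$\Pr\big(S(Y^{(t)})\le(1+\varepsilon)S^*\big)\ge1-\varepsilon.$$

### 3.3 Unguarded FastMDS

The guard is needed only for flat layouts. The batches alone take the original algorithm out of every other trap.

**Theorem 3.** *In the setting of Theorem 1, let $S(X)=0$ and omit the guard. Almost surely, either $Y^{(t)}$ converges at a geometric rate to a congruent copy of $X$, or $Y^{(t)}$ is $\gamma$-flat for all large $t$.*

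## 4 Convergence Behaviors

We now let the batch size vary and compare FastMDS with the deterministic solvers.

**Theorem 4.** *(a) For every $\varepsilon>0$ there are $h,C>0$, depending only on $p,K,\Lambda,\gamma,\varepsilon$, with the following property. If $X$ is $(K,h)$-regular, $S(X)\le h$ and $2\le b\le hn$, then Algorithm 1 reaches stress at most $\varepsilon$ in expected time at most $t_0+e^{Cb}$.*

*(b) Let $p=1$ and $w_{ij}=1$. There are absolute constants $K,c>0$ such that for every $n\ge6$ divisible by $3$ there are a $(K,1/n)$-regular $X$ and an initial layout with the following property. For $d_{ij}=\ell_{ij}$, every $2\le b\le n$ and every $N$, Algorithm 1 satisfies*
$$\Pr\big(S(Y^{(t)})\ge\tfrac1{100}\text{ for all }t\le N\big)\ge1-6Ne^{-cb}.$$
*From the same layout, StableMDS and Stress Majorization have stress at least $\frac1{100}$ forever.*

The batch size thus acts as an inverse temperature. Large batches are accurate near the optimum, and small batches leave poor minima sooner.

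**Table 1:** Comparison of solvers for fixed $p$, on exact regular data.

| | Stress Majorization | StableMDS | Guarded FastMDS |
|---|---|---|---|
| Pairs read per iteration | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(nb)$ |
| Monotone loss | yes | yes | not guaranteed |
| Global minimum from every start | no | no | yes, linear rate ($b\ge b_0$) |
| Worst-case escape time | infinite | infinite | $e^{\Theta(b)}$ |

## 5 Conclusion

The shared batch of FastMDS was introduced to save time. We have shown that it also gives global convergence, at a rate independent of the number of points and without extra dimensions.

The results have limits. Proposition 1 is proved by compactness, so its constant is not explicit and may be very large. The assumption of a bounded weight ratio covers Sammon and Kamada-Kawai weights only after truncation. The lower bound is proved on the line. Finally, we do not know whether the second alternative of Theorem 3 can occur from a generic initialization.

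# Supplementary Materials

Below, $c$ and $C$ denote positive constants that depend only on $p,K,\Lambda$ and may change from line to line. Constants $c_b$ and $C_b$ may also depend on $\delta,b,\gamma$. Outside Section G, the only upper bound on $\gamma$ that we use is $\gamma\le1/(6Kp)$.

## A Proof of Lemma 1

(a) List $B$ as $j_1\prec\dots\prec j_b$. The partial sums $\Sigma_k=z_{j_1}+\dots+z_{j_k}$ satisfy $\Sigma_k\le(1+A/b)\Sigma_{k-1}+f_{j_k}$. The claim follows from $(1+A/b)^b\le e^A$.

(b) Let $z_i^\circ$ be the result of the same recursion with all $f_i=0$. Then
$$\|z_i'-z_i^\circ\|\le F+\frac{2\Lambda}b\sum_{j\in B,\,j\prec i}\|z_j'-z_j^\circ\|,$$
so (a) gives $\|z_i'-z_i^\circ\|\le C_0F$. This bound uses only the $f_j$ with $j\preceq i$. All $z_i^\circ$ lie in the convex hull $\mathcal Z$ of the old values.

Split $B$ into its first $\lfloor b/2\rfloor$ elements $B_1$ and the rest $B_2$. Both have at least $b/3$ elements. With $\theta=1/(3\Lambda)$, we have $\pi_{ij}\ge\theta/|B_k|$ for $k=1,2$. Let $\bar z$ be the mean of the old values on $B_2$.

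If $i$ precedes all of $B_2$, then $z_i^\circ\in\theta\bar z+(1-\theta)\mathcal Z$. This includes every $i\in B_1$. Any other index follows all of $B_1$, so it puts weight at least $\theta$ on the mean of the new values on $B_1$. In both cases $z_i^\circ\in\theta^2\bar z+(1-\theta^2)\mathcal Z$, a set of diameter $(1-c_0)\operatorname{diam}Z$. ∎

## B Proof of Lemma 2

Let $r=\|y-a\|$ and $d=\|z-a\|$, and let $\theta$ be the angle between $y-a$ and $z-a$. Then
$$\|y'-z\|^2=2d^2(1-\cos\theta),\qquad \|y-z\|^2-\|y'-y\|^2=2rd(1-\cos\theta).$$
Since $a\in E$, we also have $\operatorname{dist}(y',E)=(d/r)\operatorname{dist}(y,E)$. ∎

## C Lemmas for Proposition 1

We first solve an idealized steering problem with infinitely many points.

Let $\mathcal M$ be the set of probability measures on pairs $(x,y)\in\mathbb R^p\times\mathbb R^p$ whose $x$-marginal is supported in the unit ball and whose $y$-marginal has support of diameter at most $\Delta$. We identify measures that differ by an isometry of the $y$-space. With the 1-Wasserstein distance, minimized over these isometries, $\mathcal M$ is a compact metric space.

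For a point $(x_\circ,y_\circ)$, define
$$\Psi(x,y,y'):=\big(\|y'-y_\circ\|-\|x-x_\circ\|\big)_++\Big\|\,\|y-y_\circ\|(y'-y_\circ)-\|x-x_\circ\|(y-y_\circ)\Big\|.$$
This function is continuous, and it is convex in $y'$. For $y\ne y_\circ$, it vanishes exactly when $y'=P(y;y_\circ,\|x-x_\circ\|)$. For $y=y_\circ$, it vanishes exactly when $\|y'-y_\circ\|\le\|x-x_\circ\|$.

Call $\nu'$ a *pivot image* of $\nu$ at $(x_\circ,y_\circ)$ if some probability measure on $\{\Psi=0\}$ has $(x,y)$-marginal $\nu$ and $(x,y')$-marginal $\nu'$.

In this section, $\mathcal R\subset\mathcal M$ is a closed set with two properties.

- (P1) All its elements have the same $x$-marginal $\mu$, and $\mu$ gives no mass to hyperplanes.
- (P2) For each $\nu\in\mathcal R$ and each point of $\operatorname{supp}\nu$, some pivot image of $\nu$ at that point belongs to $\mathcal R$.

For an affine subspace $E$, let $x_E$ be the orthogonal projection of $x$ onto $E$. For $y\notin E$, put
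$$\Pi_E(x,y):=x_E+\operatorname{dist}(x,E)\operatorname{dir}(y-y_E).$$
This point has the same distance as $x$ to every point of $E$.

**Lemma 3.** *Let $\nu\in\mathcal R$ and $m\le p-1$. Let $a_0,\dots,a_m$ be affinely independent points with $(a_l,a_l)\in\operatorname{supp}\nu$, which we call anchors. Let $E$ be their affine hull. Then there is $\nu'\in\mathcal R$ whose support contains every $(a_l,a_l)$ and which dominates the image of $\nu|_{\{y\notin E\}}$ under $(x,y)\mapsto(x,\Pi_E(x,y))$.*

*Proof.* We apply (P2) at the anchors in cyclic order.

Whichever anchor is the pivot, $\Psi(a_l,a_l,y')=0$ forces $y'=a_l$. The set $\{\Psi=0\}$ is closed and $y'$ is bounded on it. Hence a pivot sends pairs near $(a_l,a_l)$ to pairs near $(a_l,a_l)$. The anchors therefore stay in the support, and the process can continue.

Let $\nu'\in\mathcal R$ be a subsequential limit of the measures at the ends of the cycles. The pivot at $a_l$ sends *every* pair with $x$ near $a_l$ to a pair near $(a_l,a_l)$, and at most $m$ pivots follow it in a cycle. So, at the end of every cycle, a given closed ball around $(a_l,a_l)$ has mass at least the $\mu$-mass of a fixed ball around $a_l$. This mass is positive, and so $(a_l,a_l)\in\operatorname{supp}\nu'$.

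Now follow a pair with $y\notin E$. By (P1) we may assume $x\notin E$. Each pivot moves $y$ by a positive dilation about a point of $E$. Thus $y$ stays in the half-flat $E+(0,\infty)(y-y_E)$, never meets an anchor, and has a uniquely determined trajectory.

Apply Lemma 2 with $z=\Pi_E(x,y)$. The squared step lengths, each divided by the current distance to $E$, have a finite sum. These distances are bounded, so the steps tend to zero. Every limit point of the trajectory therefore lies on all $m+1$ spheres and in the closed half-flat. The distances to the anchors determine the projection onto $E$ and the distance to $E$, so the only such point is $z$. Hence the trajectory converges to $z$, and dominated convergence finishes the proof. ∎

**Lemma 4.** *Suppose that the $y$-marginal of some element of $\mathcal R$ is not carried by a hyperplane. Then $\mathcal R$ contains the measure $\nu^*$ with $x$-marginal $\mu$ that is carried by $\{y=x\}$.*

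*Proof.* **Step 1: A positive fraction becomes correct.** Start from the given element $\nu$. After translating the $y$-space, its support contains a point $(a_0,a_0)$.

Suppose that we have anchors $a_0,\dots,a_m$ with hull $E$, and that the $y$-marginal of $\nu$ is not carried by a hyperplane. Apply Lemma 3. For $x,y\notin E$, a hyperplane containing $E$ contains $\Pi_E(x,y)$ if and only if it contains $y$. Any hyperplane carrying the $y$-marginal of $\nu'$ would contain $E$, so there is none.

The dominated measure in Lemma 3 is nonzero. By (P1), its support contains a pair $(x,y)$ with $x\notin E$. Here $x$ and $y$ have the same distances to the anchors, so some isometry fixes $E$ pointwise and maps $y$ to $x$. If $m<p-1$, apply this isometry to the $y$-space, put $a_{m+1}=x$, and repeat.

When $m=p-1$, the point $\Pi_E(x,y)$ is $x$ or its mirror image in $E$. Reflecting the $y$-space if necessary, we obtain $\nu\in\mathcal R$ with $\nu\{y=x\}>0$.

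**Step 2: Every point becomes correct or mirrored.** Draw new anchors $a_0,\dots,a_{p-1}$ independently from the normalized $x$-marginal of $\nu|_{\{y=x\}}$. Almost surely $(a_l,a_l)\in\operatorname{supp}\nu$ for all $l$. By (P1), for each fixed $y$, the points $y,a_0,\dots,a_{p-1}$ are almost surely affinely independent. By Fubini's theorem, we can choose the anchors to span a hyperplane $E$ with $\nu\{y\in E\}=0$.

Write $\bar x$ for the mirror image of $x$ in $E$. Lemma 3 gives $\nu'\in\mathcal R$ that has the same anchors and is carried by $\{y=x\}\cup\{y=\bar x\}$.

**Step 3: The two sheets merge.** Let $\chi(x)$ be the signed distance to $E$, and let $\beta(x)$ be the barycentric coordinate of $x_E$ that belongs to $a_0$. For $x\notin E$, put $q(x)=|\beta(x)/\chi(x)|$. Each level set of $q$ lies in at most two hyperplanes, so the law of $q$ under $\mu$ has no atoms.

Given $\varepsilon>0$, we can therefore choose $(a,y_a)\in\operatorname{supp}\nu'$ with $a\notin E$ and $\mu\{q\le q(a)\}\le\varepsilon$. Reflecting the $y$-space in $E$ if necessary, assume $y_a=a$.

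The anchors $a,a_1,\dots,a_{p-1}$ span the hyperplane $E'=\{\psi=0\}$, where $\psi=\chi(a)\beta-\beta(a)\chi$. If $q(x)>q(a)$, then
$$\psi(x)\psi(\bar x)=\chi(a)^2\beta(x)^2-\beta(a)^2\chi(x)^2>0.$$
So $x$ and $\bar x$ lie strictly on the same side of $E'$, and $\Pi_{E'}(x,x)=\Pi_{E'}(x,\bar x)=x$. By Lemma 3, some element of $\mathcal R$ has mass at least $1-\varepsilon$ on $\{y=x\}$. Let $\varepsilon\to0$ and use that $\mathcal R$ is closed. ∎

## D Proof of Proposition 1

Suppose that the statement fails for every $T$, and take a counterexample for each $T=k$. Let $b_k$ be its batch size, and let $\nu^k_t\in\mathcal M$ be the empirical measure of the pairs $(x_i,y_i^{(t)})$.

**Step 1: The reachable set.** Fix a non-principal ultrafilter on the positive integers. "For most $k$" means for all $k$ in some member of it. Call an open set $O\subset\mathcal M$ *reachable* if there are finite $t$ and $A$ such that
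$$\Pr(\nu_t^k\in O)\ge e^{-Ab_k}\quad\text{for most }k.$$
If a finite union of open sets is reachable, then so is one of them.

Let $\mathcal R$ be the closed set of those $\nu$ whose open neighborhoods are all reachable. Taking a finite subcover shows:

$$\text{if every open neighborhood of a compact set is reachable, then that set meets }\mathcal R.\tag{6}$$

The limit of $\nu_0^k$ along the ultrafilter belongs to $\mathcal R$, and its $y$-marginal has covariance at least $\gamma^2I$. Let $\mu$ be its $x$-marginal. The $x$-marginal of $\nu_t^k$ does not depend on $t$, so every element of $\mathcal R$ has $x$-marginal $\mu$. By (R1), $\mu$ gives mass at most $Kr$ to every open slab of half-width $r$. Thus (P1) holds.

**Step 2: A concentrated batch acts as a pivot.** We verify (P2). Fix $\nu\in\mathcal R$ and $(x_\circ,y_\circ)\in\operatorname{supp}\nu$. The pivot images form a compact set. Let $O$ be an open neighborhood of it. By (6), it suffices to show that $O$ is reachable.

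By compactness, there is $r_0>0$ with the following property. Consider a sweep from a layout of diameter at most $\Delta$ whose empirical measure is within $r_0$ of $\nu$. If $\operatorname{avg}_i\Psi(x_i,y_i,y_i')\le r_0$, then the new empirical measure lies in $O$. Indeed, as $r_0\to0$, every weak limit of the empirical measures of the triples is carried by $\{\Psi=0\}$ and has $(x,y)$-marginal $\nu$.

Let $r>0$, and let $2m>0$ be the $\nu$-mass of the open ball of radius $r$ around $(x_\circ,y_\circ)$. Take an open neighborhood $O_0$ of $\nu$ so small that every layout with measure in $O_0$ has two properties after an isometry. First, its measure is within $r_0$ of $\nu$. Second, the set $J$ of indices $j$ with $(x_j,y_j)$ in that ball has at least $mn$ elements. Sweeps commute with isometries, so we may work in these coordinates.

For large $k$ we have $b\le mn/2$, so $\Pr(B\subset J)\ge(m/2)^b$. Conditionally on this event, the quantity
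$$\frac1{b(b-1)}\sum_{j\ne l\in B}\xi_{jl}^2+\frac1b\sum_{j\in B}\tau_j$$
has expectation at most $3\tau/m^2$. For large $k$, it is therefore at most $r^2$ with conditional probability at least $\frac12$.

Assume both events. For $j,l\in B$ we have $d_{jl}\le2r+|\xi_{jl}|$, and hence
$$\|y_j'-y_\circ\|\le3r+\frac{2\Lambda}b\sum_{l\in B}|\xi_{jl}|+\frac{2\Lambda}b\sum_{l\in B,\,l\prec j}\|y_l'-y_\circ\|.$$
Lemma 1(a) gives $\frac1b\sum_{j\in B}\|y_j'-y_\circ\|\le Cr$.

For every $i$ and every $j\in B$, we have $\big|d_{ij}-\|x_i-x_\circ\|\big|\le r+|\xi_{ij}|$. Convexity of $\Psi$ in $y'$, together with (1), gives
$$\Psi(x_i,y_i,y_i')\le C\sum_j\pi_{ij}\big(\|\tilde y_j-y_\circ\|+r+|\xi_{ij}|\big).$$
The average over $i$ is at most $Cr$, which is at most $r_0$ for small $r$.

Thus, for large $k$, one sweep leads from any layout in $O_0$ into $O$ with probability at least $\frac12(m/2)^{b_k}$. Since $O_0$ is reachable, so is $O$.

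**Step 3: Contradiction.** Lemma 4 gives $\nu^*\in\mathcal R$. On some neighborhood of $\nu^*$, all layouts have $|U|\le\varepsilon$. Hence there are $t$ and $A$ with $\Pr(|U^{(t)}|\le\varepsilon)\ge e^{-Ab_k}$ for infinitely many $k$. Any such $k>\max(t,A)$ is not a counterexample. ∎

## E Proof of Proposition 2

We condition on the order $\prec$ and apply an isometry so that $Y=X+U$. Let $X+U'$ be the layout after the sweep. All $\|u_i\|$ and $\|u_i'\|$ are at most $C$, by Lemma 1(b). We take $\sqrt{\delta_0}\le1/(2K)$, $s\le\delta^3$ and $b_\delta\ge\delta^{-1/2}$. Further requirements appear below.

By (R1), at least half of the points of $X$ are farther than $1/(2K)$ from any given hyperplane. Hence $\operatorname{Cov}(X)\succeq\kappa^2I$, where $\kappa^2=1/(8K^2)$.

**Step 1: Rigidity.** The seminorm $\sqrt Q$ is at most $\sqrt{2\Lambda}\,|\cdot|$. It vanishes on fields of the form $Ax_i+a$ with $A$ antisymmetric.

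Since $U$ is optimally aligned, $\operatorname{avg}_iu_i=0$ and $M=\operatorname{avg}_iu_ix_i^\top$ is symmetric. Write
$$\langle x_i-x_j,u_i-u_j\rangle=\big(\langle x_i,u_i\rangle+\langle x_j,u_j\rangle\big)-\big(\langle x_i,u_j\rangle+\langle x_j,u_i\rangle\big).$$
The second array has zero row and column sums, so it is orthogonal to the first. Its mean square is $2\operatorname{avg}_ju_j^\top\operatorname{Cov}(X)u_j+2\operatorname{Tr}M^2\ge2\kappa^2|U|^2$. Since $\ell_{ij}\le2$, the error of every layout satisfies

$$\tfrac12\kappa^2|U|^2\le Q(U)\le2\Lambda|U|^2.\tag{7}$$

**Step 2: The linearized full sweep.** Define $V$, which does not depend on $B$, by
$$v_i=\sum_{j\ne i}\bar\pi_{ij}L_{ij},\qquad L_{ij}=u_i-e_{ij}\langle e_{ij},u_i-\tilde v_j\rangle,$$
where $\tilde v_j=v_j$ if $j\prec i$, and $\tilde v_j=u_j$ otherwise. We have $\|L_{ij}\|\le\|u_i\|+\|\tilde v_j\|$. Lemma 1(a) with $b=n$ gives $\|v_i\|\le\|u_i\|+C|U|$.

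Expanding the quadratic form shows that the update of row $i$ lowers $Q$ by at least $2n^{-2}\big(\sum_{j\ne i}w_{ij}\big)\|u_i-v_i\|^2$. Therefore $Q(V)\le Q(U)-|U-V|^2$.

Next, the vector $a_i=\sum_j\bar\pi_{ij}e_{ij}\langle e_{ij},u_i-u_j\rangle$ differs from $u_i-v_i$ by at most $2\Lambda|U-V|$. So
$$Q(U)=\frac2{n^2}\sum_i\Big(\sum_{j\ne i}w_{ij}\Big)\langle a_i,u_i\rangle\le C|U-V|\,|U|.$$
With (7), this gives $|U-V|^2\ge cQ(U)$, and hence

$$Q(V)\le(1-c)Q(U).\tag{8}$$

**Step 3: Linearization of one projection.** Call a pair $(i,j)$ *exceptional* if $\ell_{ij}\le\sqrt\delta$ or $|\xi_{ij}|>\delta$. Put
$$\omega_{ij}(r)=r\min(1,r/\ell_{ij})+\sqrt\delta\,r+|\xi_{ij}|\,\mathbf 1[(i,j)\text{ exceptional}],$$
where the minimum is $1$ if $\ell_{ij}=0$. This function is nondecreasing and 3-Lipschitz. Write $P_{ij}=P(y_i;\tilde y_j,d_{ij})$ and $z=u_i-\tilde u_j$. We claim that

$$\big\|P_{ij}-x_i-\big(u_i-e_{ij}\langle e_{ij},z\rangle+\xi_{ij}e_{ij}\big)\big\|\le C\omega_{ij}(\|z\|).\tag{9}$$

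Drop the indices and let $e'=\operatorname{dir}(\ell e+z)$. The vector on the left equals
$$\big[\ell(e'-e)-(z-e\langle e,z\rangle)\big]+\xi(e'-e).$$
If $\|z\|\ge\ell/2$, the bracket has norm at most $5\|z\|$. Otherwise its norm is at most $C\|z\|^2/\ell$, by Taylor's theorem for $\operatorname{dir}$ at $e$. The last term has norm at most $2|\xi|$, and by (1) at most $2\sqrt\delta\|z\|$ for a non-exceptional pair. This proves (9).

**Step 4: Guard and realignment.** We claim that

$$\|u_i^+\|\le\|u_i'\|+C|U'|,\qquad\sqrt{Q(U^+)}\le\sqrt{Q(U')}+C|U'|^2.\tag{10}$$

The guard can act only if $|U'|\ge\kappa-\gamma\ge\kappa/2$, and it moves each point by at most $1$. So the layout $X+U''$ after the guard satisfies $\|u_i''-u_i'\|\le C|U'|^2\le C|U'|$.

Let $y\mapsto Ry+a$ be the isometry that realigns this layout. Then
$$u_i^+=Ru_i''+(R-I)x_i+a.$$
Since $|U^+|\le|U''|$, the field $(R-I)x_i+a$ has norm at most $2|U''|$. As $X$ is centered with covariance at least $\kappa^2I$, we get $\|R-I\|+\|a\|\le C|U'|$. This proves the first bound.

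For the second, the symmetric part of $R-I$ is $-\frac12(R-I)^\top(R-I)$. Hence $U^+-U'$ is the sum of a field on which $Q$ vanishes and a field of norm at most $C|U'|^2$.

**Step 5: Proof of (4).** Put $r_{ij}=\omega_{ij}(\|u_i-\tilde v_j\|)$, which does not depend on $B$. By (9),
$$\|u_i'-v_i\|\le f_i+\frac Cb\sum_{j\in B,\,j\prec i}\|u_j'-v_j\|,$$
where
$$f_i=\|g_i\|+\frac2b\Big\|\sum_{j\in B\setminus\{i\}}w_{ij}\big(L_{ij}+\xi_{ij}e_{ij}-v_i-g_i\big)\Big\|+\frac Cb\sum_{j\in B\setminus\{i\}}r_{ij}.$$

Let $\Gamma_i=\|u_i\|^2+|U|^2+\tau_i$. The vectors in the middle term sum to zero over all $j\ne i$. Their mean square over $j$, and that of the $r_{ij}$, is at most $C\Gamma_i$. Given whether $i\in B$, the set $B\setminus\{i\}$ is a uniform sample of size $b-1$ or $b$ from the other indices. In both cases, the variance formula for sampling without replacement bounds the conditional expectation of $f_i^2$ by
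$$F_i:=C\big(\|g_i\|^2+\Gamma_i/b+(\operatorname{avg}_jr_{ij})^2\big).$$
By Lemma 1(a), $|U'-V|^2\le C\operatorname{avg}_if_i^2+\frac Cb\sum_{j\in B}f_j^2$. Hence $\mathbb E|U'-V|^2\le C\operatorname{avg}_iF_i$.

Call an index *bad* if $\|u_i\|>\delta$ or $\tau_i>s$. The fraction of bad indices is at most $\Phi+\eta$. For bad $i$ we use $r_{ij}\le C$. For any other $i$, we split $\operatorname{avg}_jr_{ij}$ into three parts.

- The exceptional $j$ form a fraction at most $K\sqrt\delta+\tau_i/\delta^2\le C\sqrt\delta$, by (R1) and Markov's inequality. By Cauchy–Schwarz, the square of their contribution is at most $C\sqrt\delta\,\Gamma_i$.
- The square of the contribution of the bad $j$ is at most $C(\Phi+\eta)$.
- For the remaining $j$, we have $\|u_i-\tilde v_j\|\le C\delta$ and $\ell_{ij}>\sqrt\delta$. So $r_{ij}\le C\sqrt\delta\,\|u_i-\tilde v_j\|$, and the square of their contribution is at most $C\delta\Gamma_i$.

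Since $1/b\le\sqrt\delta$, we obtain
$$\mathbb E|U'-V|^2\le C\big(\sqrt\delta\,|U|^2+\Phi+\mathcal N\big).$$

Because $|U'-V|\le C$, we have $|U'|^2\le C|U|^2+C|U'-V|$. So (10) gives
$$\sqrt{Q(U^+)}\le\sqrt{Q(V)}+C|U'-V|+C|U|^2.$$
Square this with Young's inequality, and use (7), (8) and $|U|^2\le\delta^3$. The result is
$$\mathbb E\,Q(U^+)\le(1-c+C\sqrt\delta)\,Q(U)+C(\Phi+\mathcal N).$$
For small $\delta_0$, this is (4).

**Step 6: High moments of the batch error.** Set $\rho_0=(\delta/8)^p/(2K)$. Let $m_i^2$ be the mean, over ordered pairs $j\ne k$ in $B$, of
$$a_i(j,k)=|U|^2+\|u_j\|^2+\tau_j+\xi_{ij}^2+\xi_{jk}^2.$$
By (9), $\|P_{ij}-x_i\|\le C(\|u_i\|+\|\tilde u_j\|+|\xi_{ij}|)$. Apply Lemma 1(a) to the members of $B$, and insert the result into this bound for the other points. For every $i$, this gives

$$\sum_j\pi_{ij}\big(\|\tilde u_j\|+|\xi_{ij}|\big)\le Cm_i,\qquad|U'|\le Cm_i.\tag{11}$$

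Let $C_2=C_2(p,K,\Lambda)$ be the constant needed in Step 7, and put $\Theta_i=(C_2m_i/\delta^{3/2})^{2b}$. We claim that, for suitable $s$ and $b_\delta$,

$$\mathbb E\,\Theta_i\le\tfrac12\rho^2\big(|U|^2+\tau+\tau_i\big)\qquad\text{whenever }\tau_i\le s.\tag{12}$$

Let $A\ge1$ be a constant upper bound for $a_i$. The mean of $a_i/A$ over all pairs is at most $\mu_i:=2|U|^2+2\tau+\tau_i\le5s$.

We use the pairing device of Hoeffding (1963). List $B$ in uniformly random order as $j_1,\dots,j_b$, put $q=\lfloor b/2\rfloor$, and let $Z=\sum_{l\le q}a_i(j_{2l-1},j_{2l})/A$. Then $m_i^2/A=\mathbb E[Z/q\mid B]$.

Given the earlier pairs, each term of $Z$ lies in $[0,1]$ and has mean at most $4\mu_i$, because $b\le n/2$. Hence, for $\lambda>0$ with $4\mu_ie^\lambda\le1$,
$$\mathbb E\,e^{\lambda Z}-1\le(1+4\mu_ie^\lambda)^q-1\le4\mu_ie^\lambda2^b.$$
Also $Z^b\le(b/\lambda)^b(e^{\lambda Z}-1)$ and $b/q\le3$. Jensen's inequality now gives
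$$\mathbb E\,\Theta_i\le4\mu_ie^\lambda\Big(\frac{6AC_2^2}{\lambda\delta^3}\Big)^b.$$
Choose $\lambda$ so that the last fraction equals $\rho_0^2/2$, and put $s=\min(\delta^3,e^{-\lambda}/20)$. Neither choice depends on $b$. The bound becomes $16e^\lambda2^{-b}\rho^2\mu_i$, which implies (12) for large $b_\delta$.

**Step 7: Proof of (5).** We show that, for each $i$,

$$\mathbb E\,\varphi(u_i^+)\le(1-\rho)\varphi(u_i)+\mathbb E\,\Theta_i.\tag{13}$$

*Case 1: $\|u_i\|\le\delta$.* Write $u_i=\|u_i\|\hat u$ with $\|\hat u\|=1$. For a large enough $C$, put
$$\alpha_j=\|\hat u-e_{ij}\langle e_{ij},\hat u\rangle\|+C\big(\min(1,\delta/\ell_{ij})+\sqrt\delta\big),\qquad\alpha=\sum_j\pi_{ij}\alpha_j.$$
By (9), (10) and (11), $\|u_i^+\|\le(\alpha-\sqrt\delta)\|u_i\|+Cm_i$. If the last term is at most $\sqrt\delta\|u_i\|$, then $\|u_i^+\|\le\alpha\|u_i\|$. Otherwise $\|u_i^+\|\le Cm_i/\sqrt\delta$, because $\alpha\le C$. Therefore
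$$\varphi(u_i^+)\le\alpha^{2b}\varphi(u_i)+\Theta_i.$$

Let $\theta_j=\max\{2\Lambda(\alpha_j-1),(\alpha_j-1)/\Lambda\}$, and note that $\theta_i\ge0$. The bounds on $\pi_{ij}$ give $\alpha^{2b}\le e^{2b(\alpha-1)}\le\prod_{j\in B}e^{2\theta_j}$. By Maclaurin's inequality,
$$\mathbb E\,\alpha^{2b}\le\big(\operatorname{avg}_je^{2\theta_j}\big)^b.$$

All $\alpha_j$ are at most $C$, and all but a fraction $K\sqrt\delta$ are at most $1+C\sqrt\delta$. Apply (R1) to the hyperplane through $x_i$ orthogonal to $\hat u$. It shows that at least half of the indices have $\ell_{ij}>1/(2K)$ and $|\langle e_{ij},\hat u\rangle|\ge1/(4K)$. For these, $\alpha_j\le1-1/(32K^2)+C\sqrt\delta$. So for small $\delta_0$ we have $\operatorname{avg}_je^{2\theta_j}\le1-c$. For large $b_\delta$, this gives $\mathbb E\,\alpha^{2b}\le\frac12\le1-\rho$.

*Case 2: $\|u_i\|>\delta$.* Here $\varphi(u_i)=1$. By (R2), at least $2\rho_0n$ indices $j$ have $\ell_{ij}\le\delta/8$. Since $b\le\rho_0n$, the batch consists of such indices with probability at least $\rho_0^b=2\rho$. On this event,
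$$\|P_{ij}-x_i\|\le\|\tilde y_j-x_i\|+d_{ij}\le\delta/4+\|\tilde u_j\|+|\xi_{ij}|.$$
By (10) and (11), $\|u_i^+\|\le\delta/4+Cm_i$, so $\varphi(u_i^+)\le\frac12+\Theta_i$. Off this event, $\varphi(u_i^+)\le1$.

This proves (13). Sum it over the indices with $\tau_i\le s$, divide by $n$, and use (12) to obtain (5). ∎

## F Proofs of Theorems 1 and 3

Fix $\delta\le\delta_0$. The value $\delta_0$ suffices here, but Section G uses smaller ones. We count time from $t_0$.

**Step 1: A Lyapunov function.** Put $H=\Phi+\rho Q/(2C_1)$. By (7) and $\varphi(u)\le\|u\|^2/\delta^2$,
$$c\rho|U|^2\le H\le C\delta^{-2}|U|^2.$$
So there is $H_0>0$, independent of $n$, such that $H\le H_0$ implies $|U|^2\le s$.

Take $b$ so large that $\rho\le\sqrt\delta/2$ and $(4C_1/\kappa^2+\frac12)\rho\le c_1$. Then (4), (5) and (7) give

$$\mathbb E\,H^+\le(1-\rho/2)H+\rho\,\mathcal N\qquad\text{if }H\le H_0\text{ and }\tau\le s.\tag{14}$$

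Here $\mathcal N\le C_b\tau$, since $\eta\le\tau/s$ and $|G|^2\le C\tau$.

**Step 2: Reaching small $H$.** Apply Proposition 1 with an $\varepsilon$ for which $|U|\le\varepsilon$ implies $H\le H_0/2$, and let $T$ be its constant. Choose $h\le\min(\delta/8,1/T)$ so small that $n\ge1/(Kh)$ meets all the requirements on $n$, including the one in the next paragraph. We may assume $\tau\le\min(s,1/T)$. Otherwise Theorem 1 follows from $S(Y^{(t)})\le\Lambda\Delta^2$ and (3).

A perturbation by the guard changes the covariance matrix by $4\gamma^2I$ plus a matrix whose entries have mean square $O(1/n)$. For large $n$, the result is therefore not $\gamma$-flat with probability at least $\frac12$. So from any state, the next iterate is not $\gamma$-flat with probability at least $\frac14$. The following $T$ coins all show tails with probability $2^{-T}$. Hence, from any state,

$$H\le H_0/2\text{ is reached within }T+1\text{ iterations with probability at least }q:=2^{-T-2}e^{-Tb}.\tag{15}$$

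**Step 3: Proof of Theorem 1.** Let $\hat H=\min(H,H_0)$. By (14), $\mathbb E\,\hat H^+\le\hat H+C_b\tau$ in every state. Thus $\hat H_t-C_b\tau t$ is a supermartingale.

Consider a block of $T+1$ iterations. If it starts with $H\le H_0$, its first iteration gains the factor $1-\rho/2$. Otherwise it starts with $\hat H=H_0$. In that case, optional stopping at the first time with $H\le H_0/2$ gains the factor $1-q/2$, by (15). In both cases,
$$\mathbb E\,\hat H_{t+T+1}\le\big(1-\tfrac12\min(\rho,q)\big)\,\mathbb E\,\hat H_t+C_b\tau.$$
Since $|U|$ is bounded, $|U|^2\le C_b\hat H$. Iterating gives

$$\mathbb E\,\hat H_t+\mathbb E\,|U^{(t)}|^2\le C_b\big(\tau+e^{-c_bt}\big).\tag{16}$$

Together with (3), this proves the bound in Theorem 1.

If $\tau=0$, then $\sum_te^{c_bt/2}|U^{(t)}|^2$ has finite expectation. So $|U^{(t)}|\to0$ geometrically, almost surely. By (9) and (11), a sweep then moves each point by at most $C\sqrt n\,|U^{(t)}|$, and the guard is eventually inactive. Hence $Y^{(t)}$ converges geometrically, and its limit is congruent to $X$. ∎

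**Step 4: Proof of Theorem 3.** Now $\mathcal N=0$. Start from a state with $H\le H_0/2$, and stop when $H$ first exceeds $H_0$. By (14), the stopped process $(1-\rho/2)^{-t}H_t$ is a non-negative supermartingale. It is almost surely bounded, and by the maximal inequality it is never stopped with probability at least $\frac12$. In that case $Y^{(t)}$ converges as in Step 3.

Let $\mathcal S$ be the event of geometric convergence to a congruent copy of $X$. By Proposition 1, the conditional probability of $\mathcal S$ given the past is at least $\frac12e^{-Tb}$ whenever the current layout is not $\gamma$-flat. By Lévy's zero-one law, this conditional probability converges almost surely to the indicator of $\mathcal S$. So, up to a null set, $\mathcal S$ occurs whenever infinitely many iterates are not $\gamma$-flat. ∎

## G Proof of Theorem 2

**Step 1: The global minimizer is regular.** For any reference layout and any vector $v$, the inequality $\|x_i+v-x_j\|\ge\ell_{ij}+\langle e_{ij},v\rangle$ gives
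$$\big(\|x_i+v-x_j\|-d_{ij}\big)^2\le\xi_{ij}^2-2\xi_{ij}\langle e_{ij},v\rangle+\|v\|^2.$$
So moving $x_i$ by $g_i$ strictly lowers the stress unless $g_i=0$. A global minimizer $X^*$ therefore has $G=0$. It is a fixed point of (2) with $b=n$, and Lemma 1(b) gives $\operatorname{diam}X^*\le\Delta$.

Let $X$ be the regular layout in the hypothesis, and center $X^*$. Since $S^*\le\Lambda\sigma$, the distances of $X^*$ and $X$ differ by at most $C\sigma$ in mean square. The same holds for the squared distances. Double centering gives $\|X^*X^{*\top}-XX^\top\|_F^2\le Cn^2\sigma$. Lemma 5.4 of Tu et al. (2016) states that, for $n\times p$ matrices,
$$\min_{R^\top R=I}\|X^*R-X\|_F^2\le\frac{\|X^*X^{*\top}-XX^\top\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(X^\top X)}.$$
As $\lambda_{\min}(X^\top X)\ge n\kappa^2$, we may assume $|X^*-X|^2\le C\sigma$.

Replacing $x_i^*$ by $x_i$ cannot lower the stress of $X^*$. Hence, for every $i$,
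$$\operatorname{avg}_j\big(\|x_i^*-x_j^*\|-d_{ij}\big)^2\le C\sigma.$$
It follows that $\|x_i^*-x_j\|^2-\ell_{ij}^2$ has mean square at most $C\sigma$ over $j$. This expression equals $-2\langle x_i^*-x_i,x_j\rangle$ plus a term that does not depend on $j$. Its mean square is therefore at least $4\kappa^2\|x_i^*-x_i\|^2$.

For small $\sigma$, we conclude that $\max_i\|x_i^*-x_i\|\le h/2$. Then $X^*/2$ is $(3K,h)$-regular. Halving all lengths, including $\gamma$, commutes with Algorithm 1, and $\gamma/2\le1/(6\cdot3Kp)$. After replacing $K$ by $3K$ and $\sigma$ by $C\sigma$, we may thus assume that $X$ itself is a global minimizer. For $\sigma\le s$, we then have $\eta=0$, $G=0$ and $\mathcal N=\sqrt\delta\,\tau$.

**Step 2: The error near the minimizer.** Let $L$ be an integer, chosen below in terms of $\delta,b,\gamma$, and put $t_1=t-2L$. By (3), (7) and (16), if the constant in the lower bound on $t$ is large enough, then
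$$\mathbb E\,\hat H_k+\mathbb E\,Q_k\le C_b\tau\qquad(k\ge t_1),$$
with $C_b$ independent of $L$. Choose $L$ so that $C_b(1-\rho/2)^L\le\sqrt\delta$.

Let $\mathcal A_k$ be the event that $H\le H_0$ at all times from $t_1$ to $k$. By Markov's inequality, $\mathcal A_t$ fails with probability at most $(2L+1)C_b\tau/H_0$. This is at most $\varepsilon/2$ for small $\sigma$.

By (14),
$$\mathbb E[H_{k+1};\mathcal A_{k+1}]\le(1-\rho/2)\,\mathbb E[H_k;\mathcal A_k]+\rho\sqrt\delta\,\tau.$$
Hence $\mathbb E[\Phi_k;\mathcal A_k]\le3\sqrt\delta\,\tau$ for $k\ge t-L$. Apply (4) in the same way over the last $L$ iterations, using $c_1\ge\rho/2$. This gives
$$\mathbb E[Q_t;\mathcal A_t]\le(1+4C_1/c_1)\sqrt\delta\,\tau.$$

The factor $1+4C_1/c_1$ depends on neither $\delta$ nor $b$. So we can fix $\delta$ at the outset, in terms of $p,K,\Lambda,\varepsilon$, so small that (7) and Markov's inequality give
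$$\Pr\Big(\mathcal A_t\text{ and }\sqrt{2\Lambda}\,|U^{(t)}|>\tfrac\varepsilon3\sqrt\tau\Big)\le\frac\varepsilon2.$$
This determines $b_1$. Given $b$ and $\gamma$, we then choose $h$, $L$ and $\sigma$, in this order. By (3), with probability at least $1-\varepsilon$,
$$S(Y^{(t)})\le(1+\varepsilon/3)^2S^*\le(1+\varepsilon)S^*.\qquad∎$$

## H Proof of Theorem 4

(a) Apply Proposition 1 with accuracy $\sqrt{\varepsilon/(8\Lambda)}$. Take $h\le\min(\varepsilon/4,1/T)$, and small enough for the estimate on the guard in Section F. By (3) and the argument for (15), each block of $T+1$ iterations after $t_0$ reaches stress at most $\varepsilon$ with conditional probability at least $2^{-T-2}e^{-Tb}$. Since $T$ does not depend on $b$, the claim follows.

(b) Let $\zeta>0$ be a small absolute constant. Let $X$ consist of three groups of $n/3$ equally spaced points, filling intervals of length $\zeta$ centered at $-\frac12$, $0$ and $\frac12$. This layout is $(K,1/n)$-regular with $K=3+2/\zeta$.

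The initial layout $Y^\circ$ puts the three groups at $-\frac12$, $\frac13$ and $\frac16$ respectively, so the last two are in the wrong order. These three values have mean zero, and
$$-\tfrac12=\tfrac13\big(-\tfrac12-1\big),\qquad\tfrac13=\tfrac13\big(\tfrac12+\tfrac12\big),\qquad\tfrac16=\tfrac13\big(1-\tfrac12\big).$$
Hence every layout that orders the groups as $Y^\circ$ does satisfies

$$\operatorname{avg}_j\,d_{ij}\operatorname{sign}(y_i-y_j)=y_i^\circ+O(\zeta).\tag{17}$$

Write $Z=Y-Y^\circ$, and call $Y$ *trapped* if $\operatorname{diam}Z\le\frac1{12}$. In a trapped layout, all distances between the first and third groups lie in $[\frac7{12},\frac34]$. So the stress is at least $\frac29(\frac14-\zeta)^2\ge\frac1{100}$. The variance is at least $\frac19(\frac7{12})^2>\frac1{36}$, so the guard does not act.

Call a batch *balanced* if the share of each group in it is within $\zeta$ of $\frac13$. Suppose that $b\ge1/\zeta$, that $Y$ is trapped and that $B$ is balanced. As long as all values of $Z$ seen in the sweep differ by less than $\frac16$, the groups keep their order. The computation behind (17) then turns (2) into
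$$z_i'=\sum_j\pi_{ij}\tilde z_j+f_i,\qquad|f_i|=O(\zeta).\tag{18}$$
Apply Lemma 1(b) inductively along the sweep. Each new value is within $O(\zeta)$ of the old range, so the order is preserved throughout. Moreover,
$$\operatorname{diam}Z'\le\tfrac89\cdot\tfrac1{12}+O(\zeta)\le\tfrac1{12}.$$
The layout therefore remains trapped.

By Hoeffding's inequality for sampling without replacement, a batch is unbalanced with probability at most $6e^{-2\zeta^2b}$. A union bound proves the claim with $c=2\zeta^2$. For $b<1/\zeta$ the claim is trivial, since then $6e^{-cb}>1$.

For StableMDS, (17) and $\sum_jy_j^\circ=0$ give (18) directly, for every $n\ge6$. So it stays trapped forever. With unit weights, Stress Majorization replaces each $y_i$ by the left side of (17), so it also stays trapped forever. ∎
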